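# Sparsity and Path Complexity of Dynamic Minimum-Variance Portfolios with Well-Conditioned Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Theory for $\ell_1$-penalized minimum-variance portfolios often assumes that the covariance matrix has a bounded condition number $\kappa$. We determine how sparse, and how changeable, a portfolio of $p$ assets can be under this assumption. Put $\theta=(\kappa-1)/(\kappa+1)$. At most $\lfloor\theta^2p\rfloor$ weights vanish, and this number is attained. For fixed $\kappa>1$ and a covariance matrix that is Lipschitz in a state variable of fixed dimension, the worst-case number of distinct supports is $2^{\theta^2p+O(\log p)}$. Changing a single variance linearly attains this order, and an incoherence condition with a small enough fixed margin lowers the exponent arbitrarily little. For fixed $\kappa>1$, the worst-case number of linear pieces in the tuning-parameter path is $2^{\theta^2p+O(\log^2p)}$. This holds both for the portfolio and for the general Lasso whose Gram matrix has condition number at most $\kappa$. Exponentially long paths therefore occur at every fixed $\kappa>1$, whereas the unrestricted maximum $(3^p+1)/2$ requires an exponentially large $\kappa$. All counts concern exact supports.

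**Keywords:** Condition number; Dynamic covariance matrix; Lasso; Minimum-variance portfolio; Regularization path.

## 1 Introduction

Limits on short sales and gross exposure are standard ways of stabilizing large portfolios; see Jagannathan and Ma (2003), Brodie et al. (2009), and Fan et al. (2012). Such limits also select assets, since they set some weights to zero. When the covariance matrix depends on market conditions, the selection depends on them too.

Jiang, Liu and Tang, hereafter JLT, estimate a covariance function $\Sigma(u)$ from noisy high-frequency prices, where $u$ is a state such as the VIX. They insert the estimate into an $\ell_1$-penalized minimum-variance problem. Their portfolio theory assumes bounded eigenvalues, an incoherence condition, and a growth condition on the number of assets held. Its conclusions include a statement on the selected assets that is uniform in $u$. To see how far such a theory can go, one needs to know how few assets the target portfolio can hold and how many different selections it can make.

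The number of assets held has mostly been studied in factor models; see Kercheval and Sowunmi (2026) and references therein. The number of selections is a question of parametric optimization. Exponential examples were given by Murty (1978) for linear complementarity, by Fathi (1979) for its symmetric positive definite case, and by Gärtner et al. (2012) for support vector machines. The closest result is that of Mairal and Yu (2012), who showed that a Lasso path in $p$ variables has $(3^p+1)/2$ linear pieces in the worst case. Paths are short under the positive cone condition of Efron et al. (2004), and have polynomial length after a random perturbation of the design (Li and Singer, 2018). We know of no earlier exponential lower bound for the Lasso at a bounded condition number, nor of a result giving the exponent as a function of that number.

We show that both questions are answered by one quantity,
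$$\theta^2=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$
First, the portfolio omits at most $\theta^2p$ assets. This is an elementary consequence of a Kantorovich-type inequality. It implies that the hypotheses of the portfolio theorems of JLT permit only polynomial growth of $p$.

Our main results show that, for fixed $\kappa$, the worst-case number of selections is $2^{\theta^2p}$ up to subexponential factors. This holds whether the state or the penalty varies. The result for the penalty extends to every Lasso problem with a positive definite Gram matrix, and so refines the theorem of Mairal and Yu (2012).

The lower bounds use repeated folding of an interval. This device is familiar from the examples above and from rectifier networks (Telgarsky, 2016). Our contribution is to realize it with a symmetric matrix arbitrarily close to the identity, and to embed that matrix in a market with no loss in the exponent. The upper bound for the Lasso needs a separate multiscale argument, because all $p$ variables may change status at nearly the same penalty.

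Section 2 sets out the portfolio problem, and Section 3 describes the construction. Section 4 states the theoretical results, and Section 5 discusses their scope. The proofs are collected in the Appendix.

## 2 Dynamic sparse portfolios

### 2.1 Overview

For a positive definite $p\times p$ matrix $\Sigma$, a vector $q$, and $\lambda\ge0$, let
$$\beta^\lambda=\operatorname*{argmin}_{\beta\in\mathbb R^p}\big\{\beta'\Sigma\beta-2q'\beta+\lambda\|\beta\|_1\big\}.\tag{1}$$
The Lasso corresponds to $\Sigma=X'X$ and $q=X'Y$. The portfolio problem of JLT corresponds to $q=\mathbf 1$ and $\Sigma=\Sigma(u)$, the conditional mean of the daily integrated covariance matrix given the state $u$. Every covariance function constructed below arises in their model: take independent uniform states $U_k$, and let the spot covariance be proportional to $\Sigma(U_k)$ throughout day $k$.

When $q=\mathbf 1$, the solution is zero for $\lambda\ge2$. For $0\le\lambda<2$ we have $\mathbf 1'\beta^\lambda>0$, and the portfolio is $w^\lambda=\beta^\lambda/\mathbf 1'\beta^\lambda$. We denote its support by $\mathcal S(u,\lambda)$.

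### 2.2 Optimality conditions

For $q=\mathbf 1$, put $b=\beta^\lambda/(1-\lambda/2)$ and $\gamma=2\lambda/(2-\lambda)$. As $\lambda$ runs over $[0,2)$, $\gamma$ runs over $[0,\infty)$. By the Kuhn–Tucker conditions, $b$ is the unique vector such that
$$(\Sigma b)_i=1\ \text{ if } b_i>0,\qquad (\Sigma b)_i\in[1,1+\gamma]\ \text{ if } b_i=0,\qquad (\Sigma b)_i=1+\gamma\ \text{ if } b_i<0.\tag{2}$$
The vectors $b$, $\beta^\lambda$ and $w^\lambda$ have the same signs.

We write $\|\cdot\|$ for the Euclidean and spectral norms. For matrices, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_L$ is the largest absolute row sum.

## 3 A well-conditioned market with many selections

The market contains $m$ *switching* assets, one *driver* asset, and a group of *anchor* assets. The anchors bring all switching assets to the margin of being held. A small movement in the driver's weight then takes the switching assets through every possible selection.

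For $0<\epsilon\le1/2$ and $1\le i,j\le m$, define
$$M_{ii}=1,\qquad M_{ij}=2\epsilon^{|i-j|}\ \ (i\ne j),\qquad v_i=\epsilon^{i-1},\qquad a_i=\epsilon^{i-1}3^{-i}.\tag{3}$$
Then $\|M-I\|\le8\epsilon$ for every $m$. The lower triangle of $M$ is diagonally similar to the triangular matrix of Murty (1978).

**Proposition 1.** *For every $S\subseteq\{1,\dots,m\}$, there are $\tau\in(0,1)$ and a vector $x$ with support $S$ such that $0\le x_i\le3a_i/2$ for all $i$ and*
$$(Mx+a-\tau v)_i=0\quad(i\in S),\qquad 0<(Mx+a-\tau v)_i<1/2\quad(i\notin S).$$

For example, when $m=2$, the values $27\tau=1,\ 5,\ 13+8\epsilon^2,\ 17$ give the supports $\emptyset,\ \{2\},\ \{1,2\},\ \{1\}$.

Next we add the anchors. Given $1\le k<p$, a nonzero $h\in\mathbb R^k$, and a symmetric $k\times k$ matrix $Q$, let $\nu=p-k+\|h\|^2$ and
$$\Sigma[h,Q]=\begin{pmatrix}Q+hh'/\nu& h\mathbf 1'/\nu\\ \mathbf 1h'/\nu&\{(p-k)/\nu\}I_{p-k}\end{pmatrix}.\tag{4}$$

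**Proposition 2.** *We have $\|\Sigma[h,Q]-I\|\le\|h\|/\sqrt\nu+\|Q-I\|$. Moreover, for every $y\in\mathbb R^k$,*
$$b=\Big(y,\ \frac{\nu-h'y}{p-k}\mathbf 1\Big)\quad\text{satisfies}\quad\Sigma[h,Q]\,b=(Qy+h,\ \mathbf 1).$$

Thus the last $p-k$ assets are held long and satisfy (2) whenever $h'y<\nu$.

## 4 Theory

### 4.1 Conditions

Let $p\ge2$, $\kappa>1$ and $\theta=(\kappa-1)/(\kappa+1)$. The state $u$ ranges over $[0,1]^{d_0}$. We use the following conditions.

**(A1)** The eigenvalues of $\Sigma$, or of every $\Sigma(u)$, lie in $[1-\theta,1+\theta]$.

**(A2)** For some $L>0$, $\|\Sigma(u)-\Sigma(\tilde u)\|_\infty\le L\max_l|u_l-\tilde u_l|$ for all $u,\tilde u$.

**(A3)** For the given $\lambda$ and some $\kappa_0\in(0,1)$, $\sup_u\|\Sigma_{\mathcal S^c,\mathcal S}(u)\Sigma_{\mathcal S,\mathcal S}(u)^{-1}\|_L<1-\kappa_0$, where $\mathcal S=\mathcal S(u,\lambda)$. The norm of an empty matrix is zero.

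Multiplying $\Sigma$ by a positive constant changes neither the portfolio nor the signs in (1). Hence (A1) is a normalized form of the statement that the condition number is at most $\kappa$. After this normalization, Condition (C6) of JLT gives (A1) and (A2), with $\kappa=\eta^2$ in their notation. Condition (A3) is the incoherence assumption of their Theorem 2.

### 4.2 Theoretical results on the dynamic portfolio

The constant $\theta^2$ enters all our upper bounds through the next proposition. It is a coordinatewise form of the classical Kantorovich–Wielandt bound on the angle between $d$ and $\Sigma d$; see Horn and Johnson (2013, Section 7.4).

**Proposition 3.** *Assume (A1). Let $g=\Sigma d$, and suppose that $d_ig_i\le|d_i|$ for all $i$. For $0\le\delta\le1/4$, at most $(\theta^2+4\delta)p$ indices satisfy both $|d_i|\le\delta$ and $|g_i|\ge1-\delta$.*

**Theorem 1.** *Under (A1), for every $\lambda\in[0,2)$,*
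$$\|w^\lambda\|_0\ \ge\ p-\lfloor\theta^2p\rfloor=\Big\lceil\frac{4\kappa p}{(1+\kappa)^2}\Big\rceil .$$
*For every $p$ and $\kappa$, some matrix satisfying (A1) gives equality for all such $\lambda$.*

With $N$ days and $n$ prices per day, the covariance rate of JLT is
$$r_{N,n}=\{\log(pN)/N\}^{2/5}+\{\log(pN)/n^{1/3}\}^{1/2}.$$
Their Theorems 2 and 3 require $r_{N,n}\|\beta^\lambda\|_0\|\Sigma_{\mathcal S,\mathcal S}^{-1}\|_L\to0$. Since $\|\Sigma_{\mathcal S,\mathcal S}^{-1}\|_L\ge\|\Sigma_{\mathcal S,\mathcal S}^{-1}\|\ge1/2$, Theorem 1 has the following consequence.

**Corollary 1.** *Under (A1) with $\kappa$ fixed and $\lambda\in[0,2)$, this requirement forces $p=o(\min\{N^{2/5},n^{1/6}\})$.*

The exponential dimensions allowed in their covariance theory therefore do not carry over to these portfolio theorems. We now count selections.

**Theorem 2.** *(i) Under (A1) and (A2), the number of distinct sets $\mathcal S(u,\lambda)$, over all $u\in[0,1]^{d_0}$ and $\lambda\in[0,2)$, is at most*
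$$34\kappa^2p^2\,(1+8\kappa^2Lp^{5/2})^{d_0}\;2^{\theta^2p}.$$

*(ii) For every $p$, $\kappa$, $L$ and $\lambda\in(0,2)$, there is an affine function $\Sigma(u)$ on $[0,1]$ that satisfies (A1) and (A2), and for which $\mathcal S(u,\lambda)$ takes at least $2^{\theta^2p}/4$ values. All entries of $\Sigma(u)$ other than one variance are constant.*

For fixed $\kappa$, $L$ and $d_0$, the worst case is thus $2^{\theta^2p+O(\log p)}$. Further smoothness cannot reduce it, since the example is affine. The next theorem shows that incoherence with an unspecified fixed margin cannot reduce the exponent either.

**Theorem 3.** *Fix $\kappa>1$, $L>0$, $\lambda\in(0,2)$ and $0<\alpha<\theta^2$. There is $\kappa_0>0$ such that, for all sufficiently large $p$, some affine $\Sigma(u)$ on $[0,1]$ satisfies (A1)–(A3) and has at least $2^{\alpha p}$ distinct supports $\mathcal S(u,\lambda)$.*

**Corollary 2.** *For each function in Theorem 3, there are a state $u_0$ and positive definite functions $\widehat\Sigma(\cdot)$, arbitrarily close to $\Sigma(\cdot)$ uniformly, whose portfolios at $u_0$ hold an asset outside $\mathcal S(u_0,\lambda)$.*

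Proposition 3(i) of JLT asserts that incoherence and a small enough estimation error exclude such false inclusions at every state. Corollary 2 shows that this assertion needs a further assumption, such as a margin in the middle condition of (2). Their results on covariance estimation do not use that proposition.

### 4.3 Theoretical results on the tuning path

We now fix $\Sigma$ and allow any $q$ in (1). Let $K(\Sigma,q)$ be the number of distinct sign vectors of $\beta^\lambda$ over $\lambda>0$. By the Kuhn–Tucker conditions, each sign vector occupies an interval on which $\beta^\lambda$ is affine. Hence $K(\Sigma,q)$ bounds the number of linear pieces of the path.

Write $\beta(t)$ for the solution at $\lambda=2t$. Although its derivative may jump exponentially often, its secants from any fixed point vary only by a polynomial amount.

**Proposition 4.** *Assume (A1) and fix $t_0\ge0$. For $t>0$ with $t\ne t_0$, let $d(t)=\{\beta(t_0)-\beta(t)\}/(t-t_0)$. Then $\|d(t)\|\le\kappa\sqrt p$. On each side of $t_0$, the function $d$ is continuous and has total variation at most $V=4\kappa^2p^{3/2}$.*

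Combining Propositions 3 and 4 gives the upper bound below.

**Theorem 4.** *(i) Under (A1), for every $q\in\mathbb R^p$,*
$$K(\Sigma,q)\le\min\Big\{2\,(400\kappa^2p^{5/2})^{\log_2(4p)}\,2^{\theta^2p},\ \ 9\kappa^2p^{3/2}\,2^p\Big\}.$$

*(ii) For every $p$ and $\kappa$, there is a matrix satisfying (A1) whose path with $q=\mathbf 1$ has at least $2^{\theta^2p}/4$ linear pieces with distinct supports.*

**Corollary 3.** *Fix $\kappa>1$. Among Lasso problems in $p$ variables whose Gram matrix is positive definite with condition number at most $\kappa$, the largest number of linear pieces is*
$$2^{\left(\frac{\kappa-1}{\kappa+1}\right)^2p+O(\log^2p)}.$$
*Any positive definite Gram matrix that gives $(3^p+1)/2$ pieces has condition number at least $(3/2)^{p/2}/(5p^{3/4})$.*

## 5 Discussion

Under a bounded condition number, at most $\theta^2p$ assets can be left out at once. A market can nevertheless be arranged so that nearly this many assets pass through every possible selection. Eigenvalue bounds alone therefore guarantee neither a portfolio of $o(p)$ assets nor a short exact path. Indeed, they rule out the former: a portfolio with $s$ holdings needs $\kappa\ge4p/s-3$.

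Our counts are worst-case statements about exact supports. Most switching positions in the examples are exponentially small, so the examples do not imply high turnover. The Lipschitz bound (5) below shows that exponentially many entries and exits must involve very small positions. The results are also consistent with the smoothed analysis of Li and Singer (2018).

We have determined the exponents but not the prefactors. In particular, we do not know whether the term $O(\log^2p)$ in Corollary 3 can be replaced by $O(\log p)$.

## Appendix: Proofs

Throughout, we use $\|\Sigma-I\|\le\theta$ and $(1-\theta)^{-1}\le\kappa$ under (A1).

### Proof of Proposition 1

Extend the formula for $a_i$ to $i=m+1$, so that $a_{i+1}=\epsilon a_i/3$. Starting from $F_{m+1}=a_{m+1}$, we construct $x_i\in[0,3a_i/2]$ and $F_i\in(0,3a_i)$ for $i=m,\dots,1$.

Suppose the terms with larger indices are given, and put
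$$\phi_i=F_{i+1}/\epsilon\in(0,a_i),\qquad G_i=\sum_{j=i+1}^m\epsilon^{j-i}x_j .$$
Since $\epsilon\le1/2$,
$$0\le G_i\le\tfrac32a_i\sum_{l\ge1}(\epsilon^2/3)^l\le a_i/4 .$$
Hence $H_i=a_i+2G_i-\phi_i$ lies in $(0,3a_i/2)$. Set $x_i=H_i$ if $i\in S$ and $x_i=0$ otherwise, and let $F_i=\phi_i+2x_i$. Then $F_i$ equals either $2a_i+4G_i-\phi_i$ or $\phi_i$, and both lie in $(0,3a_i)$. This completes the induction.

Take $\tau=F_1\in(0,1)$. The relation $F_{i+1}=\epsilon(F_i-2x_i)$ gives
$$F_i=\tau v_i-2\sum_{j<i}\epsilon^{i-j}x_j.$$
Therefore
$$(Mx+a-\tau v)_i=x_i+a_i+2G_i-F_i=H_i-x_i .$$
This is zero for $i\in S$. Otherwise it lies in $(0,3a_i/2)\subseteq(0,1/2)$. ∎

### Proof of Proposition 2

The identity follows by multiplication. For the norm bound, it suffices to treat $Q=I$. Put $s=\|h\|/\sqrt\nu$. In the orthonormal basis formed from $(h,0)$ and $(0,\mathbf 1)$, the restriction of $\Sigma[h,I]-I$ to their span is
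$$\begin{pmatrix}s^2&s\sqrt{1-s^2}\\ s\sqrt{1-s^2}&-s^2\end{pmatrix},$$
with eigenvalues $\pm s$. On the orthogonal complement, every eigenvalue is $0$ or $-s^2$. ∎

### Proof of Proposition 3

Let
$$\varphi_i=(g_i-d_i)^2-\theta^2d_i^2=g_i^2-2d_ig_i+(1-\theta^2)d_i^2.$$
By (A1), $\sum_i\varphi_i\le0$. Let $D$ be the set of indices in the statement. For $i\in D$,
$$\varphi_i\ge(1-2\delta)^2-\delta^2\ge1-4\delta.$$

Consider any other index. If $d_ig_i\le0$, then $\varphi_i\ge0$. If $d_ig_i>0$, the hypothesis gives $|g_i|\le1$, and minimizing over $d_i$ gives $\varphi_i\ge-\theta^2/(1-\theta^2)$. Consequently,
$$|D|(1-4\delta)(1-\theta^2)\le\theta^2(p-|D|).$$
Rearranging yields $|D|\le\theta^2p+4\delta(1-\theta^2)|D|\le(\theta^2+4\delta)p$. ∎

### Proof of Theorem 1

By (2), the vector $g=\Sigma b$ satisfies $g_i\ge1$ and $b_ig_i\le|b_i|$ for all $i$. Proposition 3 with $d=b$ and $\delta=0$ shows that $b$ has at most $\theta^2p$ zeros.

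For equality, let $k=\lfloor\theta^2p\rfloor$. If $k=0$, take $\Sigma=I$. Otherwise take $\Sigma=\Sigma[\mathbf 1_k,I_k]$. By Proposition 2 with $y=0$, this matrix satisfies (A1), and $\Sigma b=\mathbf 1$ for a nonnegative $b$ with exactly $k$ zeros. This $b$ solves (2) for every $\gamma\ge0$. ∎

### Proof of Theorem 2

*(i)* Write (2) as $\Sigma b=\mathbf 1+\gamma\zeta$, where $\zeta\in[0,1]^p$ is $0$ on long positions and $1$ on short positions. Then $b'\Sigma b\le\mathbf 1'b$, so $\|b\|\le\kappa\sqrt p$ and $\|\Sigma b\|\le\Gamma:=2\kappa\sqrt p$. At $\gamma=\Gamma$ there is therefore no short position, and the same $b$ solves (2) for all larger $\gamma$. We may restrict $\gamma$ to $[0,\Gamma]$.

Let $\tilde b$ solve (2) for $(\tilde\Sigma,\tilde\gamma)$. Then
$$\Sigma(b-\tilde b)=(\tilde\Sigma-\Sigma)\tilde b+\gamma(\zeta-\tilde\zeta)+(\gamma-\tilde\gamma)\tilde\zeta,\qquad(b-\tilde b)'(\zeta-\tilde\zeta)\le0 .$$
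Taking the inner product with $b-\tilde b$ gives
$$\|b-\tilde b\|\le\kappa\sqrt p\,\big(\kappa\|\Sigma-\tilde\Sigma\|+|\gamma-\tilde\gamma|\big).\tag{5}$$

Partition $[0,1]^{d_0}\times[0,\Gamma]$ into boxes with sides at most $(8\kappa^2Lp^{5/2})^{-1}$ in each coordinate of $u$, and at most $(8\kappa p^{3/2})^{-1}$ in $\gamma$. This takes at most $17\kappa^2p^2(1+8\kappa^2Lp^{5/2})^{d_0}$ boxes. Since $\|\cdot\|\le p\|\cdot\|_\infty$, (5) shows that any two solutions in one box are within $1/(4p)$ of each other.

Fix a point in a box. Any coordinate that vanishes somewhere in the box has absolute value at most $1/(4p)$ at this point. By Proposition 3, there are at most $\theta^2p+1$ such coordinates. The box therefore contributes at most $2^{\theta^2p+1}$ supports.

*(ii)* If $\theta^2p\le2$, take $\Sigma(u)=I$. Otherwise let $m=\lceil\theta^2p\rceil-2$, so that $m\ge1$, $m+1<\theta^2p$ and $2^m\ge2^{\theta^2p}/4$.

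We use (4) with $k=m+1$, giving the driver the index $0$. For scalars $\sigma,h_0,y_*$, put
$$Q=\begin{pmatrix}\sigma&-\epsilon v'\\-\epsilon v&M\end{pmatrix},\qquad h=\big(h_0,\ \mathbf 1+\epsilon y_*v+\epsilon^2a\big).\tag{6}$$
Given $S$, take $(\tau,x)$ from Proposition 1 and set $y=(y_*+\epsilon\tau,\ \epsilon^2x)$. Then $0\le v'x<1$ and
$$Qy+h=\Big(h_0+\sigma(y_*+\epsilon\tau)-\epsilon^3v'x,\ \ \mathbf 1+\epsilon^2(Mx+a-\tau v)\Big).\tag{7}$$
Thus the switching assets satisfy (2) whenever $\gamma\ge\epsilon^2$, and exactly those in $S$ are held.

Now choose $h_0=0$, $y_*=1$ and $\sigma=1+\epsilon(2u-1)$, and let $\Sigma(u)=\Sigma[h,Q]$. Only the driver's variance depends on $u$. As $\epsilon\to0$, uniformly in $u$ and $S$,
$$Q\to I,\qquad h'y\to0,\qquad \frac{\|h\|^2}{\nu}\to\frac m{p-1}\le\frac{m+1}p<\theta^2.$$
For small $\epsilon$, therefore, (A1) and (A2) hold, $\gamma\ge\epsilon^2$, and the anchors satisfy (2).

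The driver is held long, so its condition in (2) reads
$$\sigma=\frac{1+\epsilon^3v'x}{1+\epsilon\tau}.$$
The right side lies in $(1-\epsilon,1+\epsilon)$, so the equation holds for some $u\in(0,1)$. Hence all $2^m$ sets $S$ occur. ∎

### Proof of Theorem 3

We add $j$ short positions to the preceding example. Choose $0<\xi<1/(1+\gamma)$ so small that
$$\{\alpha(1+\xi^2)^2+\xi(1+\gamma+\xi)^2\}^{1/2}+\sqrt\xi+\xi<\theta.\tag{8}$$
Let $m=\lceil\alpha p\rceil$, $j=\lceil\xi p\rceil$ and $k=1+m+j$. By (8), $k<p$ for large $p$.

Take $Q,h,y$ as in the proof of Theorem 2(ii), and let $e=(0,\mathbf 1_m)$. Define
$$\tilde Q=\begin{pmatrix}Q+\xi^2ee'/j&\xi e\mathbf 1_j'/j\\ \xi\mathbf 1_je'/j&I_j\end{pmatrix},\qquad \tilde h=\big(h+\xi^2e,\ (1+\gamma+\xi)\mathbf 1_j\big),$$
and $\tilde y=\big(y,\ -\xi(1+e'y/j)\mathbf 1_j\big)$. Let $\Sigma(u)=\Sigma[\tilde h,\tilde Q]$. Multiplication gives
$$\tilde Q\tilde y+\tilde h=\big(Qy+h,\ (1+\gamma)\mathbf 1_j\big).$$
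The new assets are held short and satisfy (2). Also $\tilde h'\tilde y<0$ for small $\epsilon$, so the anchors are held long. Once (A1) is verified, all $2^m$ supports occur as before.

Consider the limit $\epsilon=0$, in which $Q=I$ and $\Sigma$ does not depend on $u$. There,
$$\|\tilde h\|^2=m(1+\xi^2)^2+j(1+\gamma+\xi)^2,\qquad\nu\ge p-1,$$
and
$$\|\tilde Q-I\|\le\xi\sqrt{m/j}+\xi^2m/j\le\sqrt\xi+\xi .$$
Proposition 2 and (8) give $\|\Sigma-I\|<\theta$ for large $p$. Fix such a $p$. Then (A1) and (A2) hold for small $\epsilon$. In the limit, the driver, the short positions and the anchors all have nonzero weights. By (5), this remains true at every $u$ for small $\epsilon$.

It remains to check (A3). Let $\omega\in\mathbb R^p$ put mass $\xi/j$ on each short asset, mass $(1-\xi-\xi\gamma)/(p-k)$ on each anchor, and zero elsewhere. Then $\|\omega\|_1=1-\xi\gamma$.

At $\epsilon=0$, the average of the anchor rows of $\Sigma$ is $\pi=(\tilde h',\mathbf 1')/\nu$. The average of the short rows is $(1+\gamma+\xi)\pi+(\xi e'/j,\ \mathbf 1_j'/j,\ 0)$. Hence
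$$\omega'\Sigma=(1+\xi^2)\pi+(\xi^2e'/j,\ \xi\mathbf 1_j'/j,\ 0).$$
For every switching asset $i$, this agrees with row $i$ of $\Sigma$ outside the diagonal entry. So if $\mathcal S$ contains all non-switching assets and omits $i$, then $\Sigma_{i,\mathcal S}\Sigma_{\mathcal S,\mathcal S}^{-1}=\omega_{\mathcal S}'$.

There are finitely many such sets. By continuity, (A3) holds for small $\epsilon$ with $\kappa_0=\xi\gamma/2$, which does not depend on $p$. ∎

### Proof of Corollary 2

The support is not constant on $[0,1]$, so it fails to be locally constant at some $u_0$. By (5), the supports at nearby states contain $\mathcal S(u_0,\lambda)$. There are therefore states $u_l\to u_0$ with strictly larger supports. Take $\widehat\Sigma(u)=\Sigma(u)+\Sigma(u_l)-\Sigma(u_0)$ for large $l$. ∎

### Proof of Proposition 4

Let $r(t)=q-\Sigma\beta(t)$. For $t>0$, the optimality condition is $r(t)=tz(t)$, where $z(t)$ is a subgradient of $\|\cdot\|_1$ at $\beta(t)$. Put
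$$\chi(t)=\beta(t)+r(t)=q+(I-\Sigma)\beta(t).$$
Then, for all $t\ge0$,
$$\beta_i(t)=T_t(\chi_i(t)),\qquad r_i(t)=C_t(\chi_i(t)),\tag{9}$$
where $T_t(x)=(x-t)^+-(-x-t)^+$ and $C_t$ is the projection onto $[-t,t]$. Define $2p$ *contact functions* by
$$f_{i,s}(t)=s\chi_i(t)-t,\qquad 1\le i\le p,\quad s=\pm1 .$$

Fix a side $\iota\in\{-1,1\}$ and write $t=t_0+\iota\rho>0$ with $\rho>0$. Let $e(\rho)=\{\beta(t)-\beta(t_0)\}/\rho=-\iota d(t)$. By (9),
$$e(\rho)=\Psi_\rho\big((I-\Sigma)e(\rho)\big),\qquad \Psi_\rho(x)_i=\frac{T_t(\chi_i(t_0)+\rho x_i)-T_{t_0}(\chi_i(t_0))}{\rho}.$$
The map $\Psi_\rho$ is 1-Lipschitz, and $|\Psi_\rho(0)_i|\le1$. Hence $\|e\|\le\sqrt p+\theta\|e\|$, which gives $\|d(t)\|\le\kappa\sqrt p$. Since $t_0$ is arbitrary, $\beta$ is Lipschitz and $d$ is continuous. It also follows that every contact function is Lipschitz with constant $B=2\kappa\sqrt p$.

Put $\psi(c,x)=(c+x)^+-c^+$. Then
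$$\Psi_\rho(x)_i=\sum_{s=\pm1}s\,\psi\big(f_{i,s}(t_0)/\rho,\ sx_i-\iota\big).$$
The function $\psi$ is 1-Lipschitz in $c$, and $\psi(c,x)=\psi(C_B(c),x)$ for $|x|\le B$. For another step $\tilde\rho$ on the same side, the vector $x=(I-\Sigma)e(\tilde\rho)$ satisfies $|sx_i-\iota|\le B$. With $A_{i,s}(\rho)=C_B(f_{i,s}(t_0)/\rho)$, we obtain
$$\|e(\rho)-e(\tilde\rho)\|\le\theta\|e(\rho)-e(\tilde\rho)\|+\sum_{i,s}|A_{i,s}(\rho)-A_{i,s}(\tilde\rho)| .$$
Each $A_{i,s}$ is monotone and takes values in an interval of length $B$. The total variation of $e$ is thus at most $2pB\kappa=V$. ∎

### Proof of Theorem 4

*(i)* We keep the notation of the preceding proof.

For the second bound, take $t_0=0$. Then $z(t)=\Sigma d(t)$ is continuous with total variation at most $2V$. Divide $(0,\infty)$ into at most $1+2V\le9\kappa^2p^{3/2}$ intervals on each of which $z$ varies by at most $1$. On such an interval, no coordinate of $\beta$ takes both signs. It therefore carries at most $2^p$ sign vectors.

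For the first bound, put $m_0=\lfloor\theta^2p\rfloor+1$ and $\delta=1/(16p)$.

*Step 1: few contact functions are small at two points.* Let $t_0,t>0$ be distinct. We claim that at most $m_0$ contact functions satisfy
$$|f(t_0)|\le\delta|t-t_0|\quad\text{and}\quad|f(t)|\le3\delta|t-t_0|.\tag{10}$$
Let $d=d(t)$ and $g=\Sigma d=\{r(t)-r(t_0)\}/(t-t_0)$. Since subgradients of the absolute value are monotone,
$$d_ig_i=d_iz_i(t)-\frac{t_0\{\beta_i(t)-\beta_i(t_0)\}\{z_i(t)-z_i(t_0)\}}{(t-t_0)^2}\le|d_i| .$$

Comparing $\chi_i(t)$ with $st$ in (9) gives
$$|\beta_i(t)|\le|f_{i,s}(t)|,\qquad|sr_i(t)-t|\le|f_{i,s}(t)|,$$
and likewise at $t_0$. If $f_{i,s}$ satisfies (10), it follows that $|d_i|\le4\delta$ and $|g_i|\ge1-4\delta$. By Proposition 3, there are at most $m_0$ such indices $i$.

The two functions with the same $i$ cannot both satisfy (10). Indeed, $f_{i,1}(t)+f_{i,-1}(t)=-2t$, so this would give $\max(t,t_0)\le3\delta|t-t_0|$, which is impossible. The claim follows.

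*Step 2: a recursion.* Choose a finite set $\mathcal T\subset(0,\infty)$ with one point for each sign vector. Let $\ell_0>0$ be smaller than all gaps in $\mathcal T$. For a compact interval $W\subset(0,\infty)$, let $Z(W)$ be the set of contact functions that have a zero in $W$. For an integer $k\ge0$, define
$$\Phi(k)=\max\{|\mathcal T\cap W|:\ |Z(W)|\le m_0+k\}\vee1 .$$
By (9), $\beta_i$ has sign $s$ exactly when $f_{i,s}>0$. Functions outside $Z(W)$ keep their sign on $W$, so $\Phi(0)\le2^{m_0}$. We show that for $k\ge1$,
$$\Phi(k)\le400\kappa^2p^{5/2}\,\Phi(\lfloor k/2\rfloor).\tag{11}$$

Let $|Z(W)|\le m_0+k$. Call a compact interval $J\subseteq W$ *heavy* if $|Z(J)|>m_0+k/2$. An interval that is not heavy contains at most $\Phi(\lfloor k/2\rfloor)$ points of $\mathcal T$, so we may assume that $W$ is heavy.

Let $\ell_*$ be the infimum of the lengths of heavy intervals, and let $\ell=\max(\ell_*,\ell_0)$. Choose a heavy interval $W_0$ of length at most $2\ell$, and a point $t_0\in W_0$.

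First consider the part of $W$ where $|t-t_0|\le2B\ell/\delta$. Cover it by at most $1+8B/\delta$ compact subintervals of length at most $\ell/2$. If $\ell=\ell_*$, none of them is heavy. If $\ell=\ell_0$, each contains at most one point of $\mathcal T$.

Next consider the part where $|t-t_0|\ge2B\ell/\delta$. By Proposition 4, it is a union of at most $2(1+V/\delta)$ compact intervals $J$ on each of which $d(t)$ varies by at most $\delta$. The secant slopes
$$\frac{f_{i,s}(t)-f_{i,s}(t_0)}{t-t_0}=-s\{(I-\Sigma)d(t)\}_i-1$$
then also vary by at most $\delta$ on $J$.

Let $f\in Z(W_0)\cap Z(J)$. Since $f$ has a zero in $W_0$, we have $|f(t_0)|\le2B\ell\le\delta|t-t_0|$ for all $t\in J$. At a zero of $f$ in $J$, the secant slope therefore has absolute value at most $\delta$. Its absolute value is then at most $2\delta$ throughout $J$, so $f$ satisfies (10) at every $t\in J$. Step 1 gives $|Z(W_0)\cap Z(J)|\le m_0$. Consequently,
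$$|Z(J)|\le|Z(W)|-|Z(W_0)|+m_0<m_0+k/2 ,$$
and $J$ is not heavy.

The total number of intervals used is at most
$$3+8B/\delta+2V/\delta=3+256\kappa p^{3/2}+128\kappa^2p^{5/2}\le400\kappa^2p^{5/2}.$$
This proves (11).

*Step 3: iteration.* There are $2p$ contact functions, so $K(\Sigma,q)\le\Phi(2p)$. At most $\log_2(4p)$ applications of (11) reduce the argument to $0$. Since $2^{m_0}\le2\cdot2^{\theta^2p}$, the first bound follows.

*(ii)* Again we may assume $\theta^2p>2$ and put $m=\lceil\theta^2p\rceil-2$. Use (6) with $\sigma=1$, $h_0=1+2\epsilon$ and $y_*=-\epsilon$, and let $\Sigma=\Sigma[h,Q]$. As $\epsilon\to0$,
$$Q\to I,\qquad h'y\to0,\qquad\|h\|^2/\nu\to(m+1)/p<\theta^2.$$
For small $\epsilon$, therefore, (A1) holds and the anchors satisfy (2).

The driver's position $\epsilon(\tau-1)$ is now negative. By (7), its condition in (2) holds for
$$\gamma=\epsilon(1+\tau)-\epsilon^3v'x>\epsilon-\epsilon^3\ge\epsilon^2 .$$
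At the corresponding $\lambda\in(0,2)$, the switching assets held are exactly those in $S$. Each omitted asset satisfies $1<(\Sigma b)_i<1+\gamma$, so the support persists on an open interval of $\lambda$.

An affine vector function cannot have two different supports that each persist on an open interval. The $2^m$ sets $S$ therefore belong to distinct linear pieces. ∎

### Proof of Corollary 3

Every pair $(\Sigma,q)$ with $\Sigma$ positive definite arises from $X=\Sigma^{1/2}$ and $Y=\Sigma^{-1/2}q$. The first claim thus follows from Theorem 4. The second follows from $(3^p+1)/2\le9\kappa^2p^{3/2}2^p$. ∎

## References

Brodie, J., Daubechies, I., De Mol, C., Giannone, D., and Loris, I. (2009). Sparse and stable Markowitz portfolios. *Proceedings of the National Academy of Sciences*, 106:12267–12272.

Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. (2004). Least angle regression. *The Annals of Statistics*, 32:407–499.

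Fan, J., Zhang, J., and Yu, K. (2012). Vast portfolio selection with gross-exposure constraints. *Journal of the American Statistical Association*, 107:592–606.

Fathi, Y. (1979). Computational complexity of LCPs associated with positive definite symmetric matrices. *Mathematical Programming*, 17:335–344.

Gärtner, B., Jaggi, M., and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3:168–195.

Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd edition. Cambridge University Press.

Jagannathan, R. and Ma, T. (2003). Risk reduction in large portfolios: Why imposing the wrong constraints helps. *The Journal of Finance*, 58:1651–1683.

Jiang, B., Liu, C., and Tang, C. Y. Dynamic covariance matrix estimation and portfolio analysis with high-frequency data. Manuscript. Conditions and results are cited by their numbers in this version.

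Kercheval, A. and Sowunmi, O. (2026). The long-only minimum variance portfolio in a one-factor market: Theory and asymptotics. arXiv:2604.09986.

Li, Y. and Singer, Y. (2018). The well-tempered Lasso. *Proceedings of the 35th International Conference on Machine Learning*.

Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. *Proceedings of the 29th International Conference on Machine Learning*.

Murty, K. G. (1978). Computational complexity of complementary pivot methods. *Mathematical Programming Study*, 7:61–73.

Telgarsky, M. (2016). Benefits of depth in neural networks. *Proceedings of the 29th Conference on Learning Theory*.
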